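# The Batch Complexity of Oracle-Efficient Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic combinatorial semi-bandits with monotone Lipschitz rewards, $O(\log\log T)$ batches are known to give near-optimal regret, but the algorithm that achieves this scans exponentially many super arms. We determine how many batches are needed when the reward function is accessed through $Q$ calls to the standard offline oracle and to a value oracle. With $m$ base arms and super arms of size at most $k$, the number of batches necessary and sufficient for $\mathrm{poly}(m,\log T)\sqrt T$ regret is

$$\Theta\Big(\min\{m,\ k\log\log T\}\cdot\log\Big(1+\frac{\log T}{\log Q}\Big)\Big).$$

This holds at long horizons for every $Q$ between $\mathrm{poly}(m,\log T)$ and a small power of the number of subsets of size at most $k$. For $m\ge k\log\log T$, the answer is $\Theta(k(\log\log T)^2)$ with $\mathrm{poly}(m,\log T)$ calls, where we also attain the near-minimax regret $\widetilde O(\sqrt{mkT})$, and it is $\Theta(k\log\log T)$ with $\mathrm{poly}(T)$ calls. If the oracle accepts additive bonuses, as it does for linear and coverage rewards, we obtain near-minimax regret with $O(\log\log T)$ batches in polynomial time.

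## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly chooses a *super arm*, a feasible set of at most $k$ out of $m$ *base arms*, and observes the outcomes of the chosen base arms. There are usually far too many super arms to list. The CMAB framework therefore gives the learner an offline oracle, which returns a good super arm for any proposed vector of means (Chen et al., 2013). With one oracle call per round, `CUCB` has regret $\widetilde O(\sqrt{mkT})$ for every monotone, 1-Lipschitz reward (Wang & Chen, 2017). This is optimal up to logarithmic factors (Kveton et al., 2015).

When feedback arrives in batches, the known algorithms with this regret give up either few batches or efficient computation. `AROQ-CMAB` (Kim et al., 2025) makes few oracle calls but uses $O(m\log\log T)$ batches. `SE-BC` (Anonymous, 2026) uses the optimal $O(\log\log T)$ batches, but each batch sweeps through all super arms that have not been eliminated. Appendix C of that paper outlines a greedy way to produce one surviving super arm, whereas its regret analysis needs every survivor to be well explored. This leaves two questions.

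*Can a policy that uses only the offline oracle avoid the factor $m$ in the number of batches?*

*Can such a policy reach $O(\log\log T)$ batches, and if not, how many does it need?*

The factor $m$ can be avoided, but a factor $k$ remains unless the number of calls is very large. Write

$$J=\lceil\log_2\log_2T\rceil,\qquad \phi=\log\Big(1+\frac{\log T}{\log Q}\Big).$$

Our contributions are the following.

- We give `RO-BC`, which has near-minimax regret and uses $O(kJ^2)$ batches and $O(mJ^2)$ queries. It works with any approximation oracle (Theorem 1).
- We give `LA-BC`, which trades additional queries for batches. With $Q$ queries it uses $O(\min\{m,kJ\}\phi)$ batches (Theorem 2).
- We prove a matching lower bound, valid for exact oracles and adaptive batch grids (Theorem 3 and Corollary 2). In particular, no black-box polynomial-time algorithm has the guarantee of `SE-BC`.
- We show that an oracle accepting additive bonuses removes the barrier (Theorem 4). For linear rewards, this gives the guarantee of `SE-BC` in polynomial time with the standard oracle.

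For the upper bounds, we withdraw optimism from a base arm as soon as enough pulls of it have been *scheduled*. Every batch then either finds a good super arm or makes progress on the unknown optimal one. For the lower bound, we hide each of a sequence of super arms behind the means of its predecessor's arms, and force the learner to follow many such sequences in disjoint time windows.

**Table 1:** Guarantees for Lipschitz constant 1. The bounds involving $\phi$ hold in the regime of Corollary 2.

| Rewards | Algorithm / result | Regret | Batches | Queries |
|---|---|---|---|---|
| Linear | `AROQ-CMAB` (Kim et al., 2025) | $\widetilde O(\sqrt{mkT})$ | $O(mJ)$ | $O(mJ)$ |
| Linear | `SROQ-CMAB` (Kim et al., 2025) | $\widetilde O(k\sqrt{mT})$ | $O(J)$ | $O(mJ)$, constrained |
| General | `SE-BC` (Anonymous, 2026) | $\widetilde O(\sqrt{mkT})$ | $O(J)$ | all super arms |
| General | `RO-BC` (Theorem 1) | $\widetilde O(\sqrt{mkT})$ | $O(kJ^2)$ | $O(mJ^2)$ |
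| General | `LA-BC` (Theorem 2) | $\widetilde O(k\sqrt{mT})$ | $O(\min\{m,kJ\}\phi)$ | $Q$ |
| General | Lower bound (Theorem 3) | $\mathrm{poly}(m,\log T)\sqrt T$ | $\Omega(\min\{m,kJ\}\phi)$ | $Q$ |
| Linear, or bonus oracle | Theorem 4 | $\widetilde O(\sqrt{mkT})$ | $J+1$ | $O(T)$ |

## 2 Related Work

Perchet et al. (2016) and Gao et al. (2019) showed that $\Theta(\log\log T)$ batches are necessary and sufficient for near-minimax regret in ordinary bandits. Anonymous (2026) proved the same for CMAB with monotone Lipschitz rewards and unrestricted computation. We use that paper's model, and its observation that pull counts can guide exploration inside a batch.

Kim et al. (2025) studied CMAB with rare oracle calls. Our sampling thresholds follow those of `AROQ-CMAB`, which updates as soon as one arm reaches its threshold. Their scheduled framework, which also has a version for nonlinear rewards, needs only $O(\log\log T)$ updates. It optimizes over the super arms that contain a prescribed base arm. For nonlinear rewards, the standard oracle does not provide this constrained optimization.

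Other resources also trade against batches. Huang et al. (2026) showed that limited memory increases the batch complexity of ordinary bandits. As in their proof, we compare instances only on a prefix of each arm's samples. Erlebach et al. (2023) studied rounds of parallel queries in optimization under explorable uncertainty, where there is no regret objective.

Three of our ideas have precedents elsewhere. The progress argument resembles the proof that decision-tree depth is at most the product of the two certificate complexities (see Buhrman & de Wolf, 2002). Hidden layers that must be discovered in order are standard in lower bounds for parallel optimization (Nemirovski, 1994; Balkanski & Singer, 2018). The inverse-count bonus of Theorem 4 is related to the exploration distributions of Agarwal et al. (2014).

## 3 Problem Setting

### 3.1 Batched CMAB with oracle access

The feasible family $\mathcal I$ consists of nonempty subsets of $[m]$ of size at most $k\le m$. We assume $T\ge\max\{m,4\}$. In round $t$, arm $i$ has an outcome $Z_i(t)\in[0,1]$ whose conditional mean given the past is $\mu_i$. Outcomes in the same round may be dependent. The expected reward of $S\in\mathcal I$ is $r_\mu(S)$.

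At the start of a batch, the policy chooses the length of the batch and all its super arms $S_t$. At the end, it sees the outcomes $\{Z_i(t):i\in S_t\}$ of those rounds.

The policy knows $m,k,T,\mathcal I$ and the constants $\kappa,\alpha$ below. It accesses $r$ through two kinds of *query*. A *value query* returns $r_\theta(S)$ for a chosen $\theta\in[0,1]^m$ and $S\in\mathcal I$. An *optimization query* returns $\mathrm{Oracle}(\theta)$. A *$Q$-query policy* may be randomized, and makes at most $Q$ queries in total on every run.

### 3.2 Assumptions and regret

We make the three assumptions of Anonymous (2026), for all $S\in\mathcal I$ and $\theta,\theta'\in[0,1]^m$.

**Assumption 1 (Monotonicity).** If $\theta\le\theta'$ coordinatewise, then $r_\theta(S)\le r_{\theta'}(S)$.

**Assumption 2 (Additive smoothness).** $|r_\theta(S)-r_{\theta'}(S)|\le\kappa\sum_{i\in S}|\theta_i-\theta'_i|$.

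**Assumption 3 (Offline oracle).** $r_\theta(\mathrm{Oracle}(\theta))\ge\alpha\max_{S\in\mathcal I}r_\theta(S)$, where $\alpha\in(0,1]$.

An instance consists of $\mathcal I$, $r$, the oracle and the outcome distribution. Let $S^\star$ maximize $r_\mu$, and put $\mathrm{OPT}=r_\mu(S^\star)$ and $v=\alpha\,\mathrm{OPT}$. The regret is

$$R_\alpha(T)=\sum_{t=1}^T\big(v-r_\mu(S_t)\big).$$

In the algorithms and proofs we divide $r$ by $\kappa$, so that $\kappa=1$.

## 4 High Level Ideas

**Replacing $m$ by $k$.** Query the oracle at the upper confidence bounds, and schedule its answer until one of its arms reaches a sampling threshold. Instead of ending the batch, *retire* that arm: replace its upper bound by its lower bound, and query again. Stop when the oracle's answer is no longer much better than the best certified super arm.

If no arm of $S^\star$ has retired, the last query was still optimistic for $S^\star$, so the certified super arm is nearly optimal. Otherwise an arm of $S^\star$ has crossed a threshold, which can happen only $kJ$ times. Since $\mathrm{OPT}$ is unknown, we repeat this for $J$ target accuracies.

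**Trading queries for batches.** Crossing the $j$-th threshold reveals only about $2^{-j}\log T$ new bits of a mean. With $Q$ queries, the policy can try all possibilities for $\log Q$ such bits and ask the oracle what it would answer in each case. Only about $\phi$ thresholds per arm are then worth waiting for.

**Why all three factors are necessary.** We construct a chain of super arms in which the oracle reveals the next one only when queried at almost exactly the means of a block of arms in the current one. For $Q\le T$, a chain has $\Omega(k)$ links. Each new link might be harmful, so the learner can increase its sample size only gradually. This takes $\Omega(\phi)$ batches per link.

A chain may end in a super arm with a small advantage $\eta$. The learner must therefore finish the chain by time about $\sqrt T/\eta$, yet cannot pass its first link before time about $1/\eta^2$. For $\Omega(\log\log T)$ values of $\eta$ these time windows are disjoint, so their costs add.

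## 5 Main Results

### 5.1 The proposed algorithms

**Counts and lower bounds.** Let $\iota=\log(4mT/\delta)$. The count $n_i$ includes all pulls of arm $i$ made or scheduled so far. Initially $\underline\mu_i=0$. After each batch, every arm with $n_i\ge1$ and empirical mean $\widehat\mu_i$ is updated by

$$\underline\mu_i\leftarrow\max\Big\{\underline\mu_i,\ \widehat\mu_i-\sqrt{\iota/(2n_i)}\Big\}.$$

**Levels.** For a target $N\in[1,T]$ and $0\le j\le J$, define

$$x_j=N^{1-2^{-j}},\qquad w_j=\sqrt{2\iota/x_j},\qquad \varepsilon(N)=2k\sqrt{\iota/N}.$$

The *level* $j_i$ of arm $i$ is the largest $j\le J$ with $x_j\le\max\{1,n_i\}$. It is computed at the start of a batch and held fixed during that batch. Put $\overline\mu_i=\min\{1,\underline\mu_i+w_{j_i}\}$.

**Incumbent.** Both algorithms keep a super arm $\widehat S$ and a certified value $\Gamma$. Initially $\widehat S=\mathrm{Oracle}(\mathbf 0)$ and $\Gamma=r_{\mathbf 0}(\widehat S)$. To *offer* $S$ means to replace $(\widehat S,\Gamma)$ by $(S,r_{\underline\mu}(S))$ if this increases $\Gamma$. All algorithms stop when $T$ rounds have been played. Batches in which nothing is scheduled are included in our batch counts.

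**Algorithm 1** `RO-BC`: **R**etiring **O**ptimism for **B**atched **C**MAB

Put $N_\star=kT/m$ and $N_\ell=N_\star^{1-2^{-\ell}}$. For phases $\ell=1,\dots,J$, run $kJ+1$ batches with target $N=N_\ell$. Plan each batch as follows.

1. Let $O=\{i:j_i<J,\ n_i<x_{j_i+1}\}$ be the set of *open* arms. Set $\theta=\overline\mu$ on $O$ and $\theta=\underline\mu$ elsewhere.
2. Compute $S=\mathrm{Oracle}(\theta)$ and offer $S$.
3. If $r_\theta(S)\le\Gamma+\varepsilon(N)$, the plan is complete.
4. Otherwise, schedule $S$ repeatedly until some $i\in S\cap O$ has $n_i\ge x_{j_i+1}$. Every such arm *retires*. Return to step 1.

After phase $J$, play $\widehat S$ in one final batch.

**Scenarios.** The second algorithm has a look-ahead budget $q\ge1$. For $0\le j<J$, let

$$c_j=\log_2(2m)+2^{-j-1}\log_2T.$$

In phase $\ell$, a *scenario* consists of a set $A$ of arms of level below $\ell$ with $\sum_{i\in A}c_{j_i}\le q$, together with guesses

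$$\vartheta_i\in\{\underline\mu_i+a\,w_J:\ a=0,1,\dots,\lfloor w_{j_i}/w_J\rfloor\}\cap[0,1],\qquad i\in A.$$

The *search* of a scenario starts from $O=\{i\notin A:j_i<\ell\}$. It queries $S=\mathrm{Oracle}(\theta)$, where $\theta=\vartheta$ on $A$, $\theta=\overline\mu$ on $O$, and $\theta=\underline\mu$ elsewhere. If $S\cap O=\varnothing$, it stops. Otherwise it deletes from $O$ one arm of lowest level in $S\cap O$ and queries again. A search schedules no pulls.

**Progress.** Let $j_0$ be the least $j<J$ with $c_j\le q$, or $j_0=J$ if there is none. Define

$$d_j=1+(j-j_0)_+,\qquad \psi_j=d_j\min\{1,c_j/q\},\qquad \Psi=\sum_{j<J}\psi_j.$$

The pair $(i,j)$ is *passed* when the level of arm $i$ first exceeds $j$. Let $\Pi$ be the sum of $\psi_j$ over the pairs passed so far in the current phase.

**Algorithm 2** `LA-BC`: **L**ook-**A**head for **B**atched **C**MAB

Use the target $N=T/m$ throughout. Start each phase $\ell=1,\dots,J$ with an empty pool $\mathcal P$, and repeat the following steps.

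1. Search every scenario, and add all the oracle's answers to $\mathcal P$.
2. For every $j<\ell$ and every $S\in\mathcal P$ with $r_{\underline\mu}(S)\ge\Gamma-3kw_j$, schedule $S$ as long as some $i\in S$ has $n_i<x_{j+1}$.
3. Play the batch and update $\underline\mu$, the levels and $\Pi$.
4. If the phase has now used more than $J+\min\{k\Psi,\Pi\}$ batches, offer every $S\in\mathcal P$ and end the phase.

After phase $J$, play $\widehat S$ in one final batch.

### 5.2 Regret upper bounds

**Theorem 1 (Batch complexity independent of $m$).** *Under Assumptions 1–3, `RO-BC` uses at most $kJ^2+J+1$ batches and $O(mJ^2)$ queries. With probability at least $1-\delta$,*

$$R_\alpha(T)\le17\,\kappa J^2\sqrt{mkT\iota}.$$

**Theorem 2 (Trading queries for batches).** *Under Assumptions 1–3, `LA-BC` uses at most $\min\{m,kJ\}\Psi+J^2+J+1$ batches and $O(2^qm^3J^6)$ queries. With probability at least $1-\delta$,*

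$$R_\alpha(T)\le19\,\kappa Jk\sqrt{mT\iota}.$$

*If $q=1$, then $\Psi=J$. If $\min\{q,\log_2T\}\ge2J^2\log_2(2m)$, then $\Psi=O\big(\log(1+q^{-1}\log_2T)\big)$.*

With $\delta=1/T$, both regret bounds hold in expectation after adding $2\kappa k$. The two algorithms can also be combined to remove the extra $\sqrt k$ in Theorem 2.

**Corollary 1.** *If $k\ge2$ and $T\ge mk$, the regret in Theorem 2 can be reduced to $O(\kappa J^2\sqrt{mkT\iota})$ at the cost of $O(kJ\log\log(4k))$ additional batches.*

The proofs are in Appendix A.

## 6 Lower Bound

Let $\mathfrak B_{m,k}$ be the class of instances in which every nonempty set of at most $k$ arms is feasible, the outcomes are independent Bernoulli variables, rewards lie in $[0,2]$, and Assumptions 1–3 hold with $\kappa=\alpha=1$. In these instances the learner can sample any base arm whenever it wishes.

**Theorem 3 (Query–batch lower bound).** *Let $m\ge2$, and let $D$ be an integer such that*

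$$D\ge\max\{m,\log_2T\},\qquad T\ge D^{625},\qquad D\le Q\le(2m/k)^{k/1024}.$$

*Suppose a $Q$-query policy has $\mathbb E[R_1(T)]\le D\sqrt T$ on every instance in $\mathfrak B_{m,k}$. Then on some such instance its expected number of batches is*

$$\Omega\Big(\min\Big\{m,\ k\log\frac{\log T}{\log D}\Big\}\cdot\log\Big(1+\frac{\log T}{\log Q}\Big)\Big),$$

*with a universal implicit constant.*

**Corollary 2 (Batch complexity under a query budget).** *Let $B^\star$ be the least $B$ for which some $Q$-query policy with at most $B$ batches has $\mathbb E[R_1(T)]\le(m\log_2T)^2\sqrt T$ on all instances with $\kappa=\alpha=1$. Fix $\zeta\in(0,1)$, and suppose that*

$$\log m\le(\log T)^{1-\zeta},\qquad (m\log_2T)^8\le Q\le(2m/k)^{k/1024}.$$

*For all sufficiently large $T$, with constants depending only on $\zeta$,*

$$B^\star=\Theta\Big(\min\{m,k\log\log T\}\cdot\log\Big(1+\frac{\log T}{\log Q}\Big)\Big).$$

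The proofs are in Appendix B.

Suppose, within this regime, that $m\ge k\log\log T$. For $Q=\mathrm{poly}(m,\log T)$ we get $B^\star=\Theta(k(\log\log T)^2)$. Thus `RO-BC` has both near-minimax regret and the optimal order of batches. For $Q=T^{\Theta(1)}$, which is in range once $k$ is a large multiple of $\log T$, we get $B^\star=\Theta(k\log\log T)$. Polynomial query complexity then costs a factor of order $k$ relative to `SE-BC`.

The barrier depends on what the oracle accepts. Write $b(S)=\sum_{i\in S}b_i$. A *bonus oracle* takes $\theta\in[0,1]^m$ and $b\in[0,\infty)^m$ and returns an $\alpha$-approximate maximizer of $r_\theta(S)+b(S)$.

**Theorem 4 (Bonus oracles).** *Under Assumptions 1–2, there is a policy with $J+1$ batches that makes one bonus-oracle call and $O(1)$ value queries per round and, with probability at least $1-\delta$, has*

$$R_\alpha(T)\le17\,\kappa J\sqrt{mkT\iota(1+\log T)}.$$

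For linear rewards, the standard oracle applied to a rescaling of $\theta+b$ is a bonus oracle. For nonnegative monotone submodular set functions under a cardinality constraint, such as probabilistic coverage, the greedy algorithm is one with $\alpha=1-1/e$ (Nemhauser et al., 1978). The proof of Theorem 4 is in Appendix C.

## 7 Conclusion

We determined, up to constants, the number of batches needed for square-root regret in CMAB under a query budget, in the regime of Corollary 2. The standard oracle suffices to replace the dependence on $m$ by a dependence on $k$. With polynomially many queries, removing $k$ as well requires more structure or a stronger oracle.

The lower bound is a black-box result for $\alpha=1$. It uses specially constructed rewards, and we did not optimize its constants. For large $Q$, we attain the optimal batch count with regret a factor $\sqrt k$ above minimax. We do not know whether the additional batches in Corollary 1 are necessary to remove that factor.

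## A Proofs for the upper bounds

### A.1 Concentration and basic inequalities

By the Hoeffding–Azuma inequality and a union bound, the following event $\mathcal E$ has probability at least $1-\delta$ (Anonymous, 2026, Proposition 1). For every arm $i$ and every sample size $n$ reached, the mean of its first $n$ observations is within $\sqrt{\iota/(2n)}$ of $\mu_i$. On $\mathcal E$, at the start of every batch,

$$0\le\mu_i-\underline\mu_i\le\sqrt{2\iota/\max\{1,n_i\}}\le w_{j_i}. \tag{1}$$

Hence $\mu\le\overline\mu$ and $r_\mu(\widehat S)\ge\Gamma$. All claims about rewards in this appendix are made on $\mathcal E$. The batch and query counts hold on every run.

Assumptions 1 and 2, applied through the coordinatewise minimum of $\theta$ and $\theta'$, give

$$r_\theta(S)-r_{\theta'}(S)\le\sum_{i\in S}(\theta_i-\theta'_i)_+. \tag{2}$$

By Assumption 3 and $\alpha\le1$,

$$r_\theta(\mathrm{Oracle}(\theta))\ge v-\sum_{i\in S^\star}(\mu_i-\theta_i)_+. \tag{3}$$

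In particular, $\Gamma\ge v-k$ initially. By (2) and (3), every oracle answer has true reward at least $v-2k$, even outside $\mathcal E$. Both algorithms play only oracle answers, which gives the bounds in expectation stated after Theorem 2.

Finally, $x_{j+1}=\sqrt{Nx_j}$ and $N^{2^{-J}}\le2$. Therefore

$$x_{j+1}w_j=\sqrt{2\iota N},\qquad kw_J\le\varepsilon(N). \tag{4}$$

### A.2 Analysis of `RO-BC`

**Proposition 1 (One phase).** *Run a phase of Algorithm 1 with target $N$, starting from $\Gamma\ge v-\Delta$, where $\Delta\ge0$. The phase makes $O(mJ)$ queries and has regret at most*

$$2\Delta\,mJN/k+3mJ\sqrt{\iota N}.$$

*If the phase is completed, then $\Gamma\ge v-2\varepsilon(N)$ at its end.*

*Proof.* Write $\varepsilon=\varepsilon(N)$. For a round scheduled in step 4, let $\beta=\sum_{i\in S\cap O}w_{j_i}$. By steps 2 and 3,

$$\beta\ge r_\theta(S)-r_{\underline\mu}(S)\ge r_\theta(S)-\Gamma>\varepsilon.$$

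In particular $S\cap O\ne\varnothing$, so step 4 is well defined. A retired arm has a higher level in the next batch, so each arm retires at most $J$ times in the phase. Each pass through the steps retires an arm or completes a plan. There are thus at most $mJ+kJ+1$ passes, each with three queries.

Arm $i$ is pulled at most $\lceil x_{j+1}\rceil\le2x_{j+1}$ times while it is open at level $j$. By (4), the sum of $\beta$ over the phase is at most $2mJ\sqrt{2\iota N}\le3mJ\sqrt{\iota N}$. Since $\beta>\varepsilon$ in every round, the phase has at most $2mJN/k$ rounds. In each of them,

$$r_\mu(S)\ge r_{\underline\mu}(S)\ge r_\theta(S)-\beta\ge v-\Delta-\beta.$$

Summing gives the regret bound.

The arms of $S^\star$ retire at most $kJ$ times in total. So in one of the $kJ+1$ batches, none of them retires. At the last query of that batch, every $i\in S^\star$ is either open or at level $J$. In both cases $\theta_i\ge\mu_i-w_J$. Step 3, (3) and (4) give $\Gamma+\varepsilon\ge r_\theta(S)\ge v-\varepsilon$. The value $\Gamma$ never decreases afterwards. ∎

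*Proof of Theorem 1.* The batch count is immediate, and the query count follows from Proposition 1. Since $N_0=1$, the initial value satisfies $\Gamma\ge v-2\varepsilon(N_0)$. By induction, Proposition 1 applies to phase $\ell$ with $\Delta=2\varepsilon(N_{\ell-1})$. As $N_\ell=\sqrt{N_\star N_{\ell-1}}\le N_\star$, that phase has regret at most

$$8mJ\sqrt{\iota N_\star}+3mJ\sqrt{\iota N_\star}=11J\sqrt{mkT\iota}.$$

Since $N_J\ge N_\star/2$, the final batch has regret at most $2\varepsilon(N_J)T\le6\sqrt{mkT\iota}$. The total is at most $(11J^2+6)\sqrt{mkT\iota}$. ∎

### A.3 Analysis of `LA-BC`

**Proposition 2 (Accuracy after a phase).** *At the end of phase $\ell$ of Algorithm 2, $\Gamma\ge v-2kw_\ell$.*

*Proof.* The value $\Gamma$ is constant until the end of the phase. We may assume $\Gamma<v$, since otherwise there is nothing to prove. Number the batches of the phase $1,\dots,B$.

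**Step 1: good members of the pool are refined.** Let $a\le j<\ell$. Suppose that, after the searches of batch $b$, the pool contains a set $S$ with

$$r_\mu(S)\ge v-2kw_j,\qquad r_{\underline\mu}(S)\ge v-3kw_a. \tag{5}$$

We claim that if $b+j-a\le B$, then all arms of $S$ have level above $j$ after batch $b+j-a$.

Since $\Gamma<v$, the set $S$ passes the test in step 2 of the algorithm at index $a$. After batch $b$, all its arms therefore have level at least $a+1$. If $a<j$, then (1) and (2) give

$$r_{\underline\mu}(S)\ge v-2kw_j-kw_{a+1}\ge v-3kw_{a+1}.$$

So (5) holds in batch $b+1$ with $a+1$ in place of $a$, and the claim follows by induction.

**Step 2: the pool contains a winner, or many arms are pending.** Call $S$ a *winner* if $r_\mu(S)\ge v-kw_\ell$. Consider a batch after all its searches have been made. Call an arm $i\in S^\star$ of level $j<\ell$ *pending* if it belongs to some $S\in\mathcal P$ satisfying (5) with $a=\min\{j,j_0\}$. Let $P$ be the set of pending arms. We claim that if the pool contains no winner, then

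$$\sum_{i\in P}c_{j_i}>q. \tag{6}$$

Suppose (6) fails. By (1), there are permitted guesses $\vartheta_i\in[\mu_i-w_J,\mu_i]$ for $i\in P$, and $(P,\vartheta)$ is one of the scenarios searched. Each $i\in P$ has $c_{j_i}\le q$, so $j_i\ge j_0$.

Until this search deletes an arm of $S^\star$ from $O$, we have $\theta_i\ge\mu_i-w_\ell$ for all $i\in S^\star$. By (3), each answer $S$ up to that point has $r_\theta(S)\ge v-kw_\ell$. If the search stops at such an answer, then $\theta\le\mu$ on $S$, so $S$ is a winner. This is excluded.

The search therefore deletes a first arm $i\in S^\star\setminus P$. Let $j$ be its level, and let $S\ni i$ be the answer that caused the deletion. All arms of $S\cap O$ have level at least $j$, and $\theta\le\mu$ outside $O$. By (2),

$$r_\mu(S)\ge r_\theta(S)-kw_j\ge v-2kw_j.$$

Moreover, $\theta-\underline\mu$ is at most $w_j$ on $S\cap O$, at most $w_{j_0}$ on $P$, and zero on the rest of $S$. Hence $r_{\underline\mu}(S)\ge v-2kw_{\min\{j,j_0\}}$. So $i$ is pending, which contradicts $i\notin P$. This proves (6).

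**Step 3: counting batches.** The stopping rule gives $B-J>\min\{k\Psi,\Pi\}\ge0$. Suppose the pool contains no winner after the searches of batch $B-J$. By (6), each of the first $B-J$ batches satisfies

$$\sum_{i\in P}\min\{1,c_{j_i}/q\}\ge1.$$

Suppose arm $i$ is pending at level $j$ in one of these batches. By Step 1, it is pending at that level in at most $d_j\le J$ batches, and $(i,j)$ is passed during the phase. Summing over the first $B-J$ batches gives

$$B-J\le\sum_{\substack{(i,j)\text{ passed in the phase}\\ i\in S^\star}}\psi_j\le\min\{k\Psi,\Pi\},$$

a contradiction.

So the pool contains a winner $S$ in batch $B-J$. It satisfies (5) with $j=\ell-1$ and $a=0$. By Step 1, all its arms have level at least $\ell$ at the end of the phase. Then $r_{\underline\mu}(S)\ge v-2kw_\ell$, and $S$ is offered. ∎

*Proof of Theorem 2.*

**Regret.** During phase $\ell$ we have $\Gamma\ge v-2kw_{\ell-1}$, by Proposition 2 or, for $\ell=1$, by the initialization. A round scheduled at index $j<\ell$ therefore has regret at most $5kw_j$. Each such round increases a count that is below $x_{j+1}$, so there are at most $2mx_{j+1}$ of them in the whole run. By (4), the $J$ phases have total regret at most

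$$10Jkm\sqrt{2\iota N}\le15Jkm\sqrt{\iota N}. \tag{7}$$

The final batch has regret at most $2\varepsilon(N)T$. For $N=T/m$, the sum is at most $(15J+4)k\sqrt{mT\iota}$.

**Batches.** The stopping rule failed one batch before the end of a phase, and $\Pi$ is nondecreasing within the phase. So a phase has at most $J+1+\min\{k\Psi,\Pi\}$ batches, where $\Pi$ takes its final value. Each pair is passed at most once, so these final values sum to at most $m\Psi$. Adding over the phases and the final batch gives the stated count.

**Queries.** An arm of level $j$ has at most $2w_j/w_J\le2T^{2^{-j-1}}=2^{c_j}/m$ possible guesses. A set $A$ thus has at most $2^qm^{-|A|}$ scenarios, and the total number is at most

$$2^q\sum_{A\subseteq[m]}m^{-|A|}=2^q(1+1/m)^m\le3\cdot2^q.$$

Each search makes at most $m+1$ queries. There are $O(mJ^2)$ batches because $\Psi\le J^2$. Each member of the pool is evaluated once per batch and once at the end of its phase. The total is within $O(2^qm^3J^6)$.

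**The value of $\Psi$.** If $q=1$, then $j_0=J$ and every $\psi_j$ equals 1. For the second claim put $\tau=\log_2T$. If $j_0=J$, then $\Psi=j_0$. Otherwise, using $\sum_{s\ge0}(s+1)2^{-s}=4$,

$$\Psi\le j_0+\frac{J^2\log_2(2m)}q+\frac{4\cdot2^{-j_0-1}\tau}q.$$

If $q\ge\tau$, then $c_0\le q$, so $j_0=0$ and $\Psi\le3\tau/q$. If $q<\tau$, then $j_0\le\lceil\log_2(\tau/q)\rceil$. In this case $\Psi\le j_0+5$, because $2^{-j_0-1}\tau\le q$ whenever $j_0<J$. Both bounds are $O(\log(1+\tau/q))$. ∎

*Proof of Corollary 1.* Run the $J$ phases of Algorithm 2 with target $N'_0=T/(mk)=N_\star/k^2$. The analysis above, up to (7), and its batch and query counts hold for any target in $[1,T]$. The regret of these phases is at most $15J\sqrt{mkT\iota}$, and afterwards $\Gamma\ge v-2\varepsilon(N'_0)$.

Continue with phases of Algorithm 1, using the targets $N'_\ell=\sqrt{N_\star N'_{\ell-1}}$. After $\lceil\log_2\log_2(k^2)\rceil\le J$ such phases, the target is at least $N_\star/2$. Then play $\widehat S$. These phases and the final batch are bounded as in the proof of Theorem 1. ∎

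## B Proofs for the lower bound

### B.1 Parameters

The hypotheses give $m\le Q\le(2m)^{k/1024}\le m^{k/512}$, so $D\ge m\ge k\ge512$. Put

$$\lambda=\frac{\log T}{\log D}\ge625,\qquad \rho=\frac{\log T}{\log Q}\le\lambda,\qquad L=\min\Big\{\Big\lfloor\frac{\log_2\lambda}4\Big\rfloor,\Big\lfloor\frac mk\Big\rfloor\Big\},$$

$$p=\lceil32/\rho\rceil,\qquad K=\lceil Q^{4/p}\rceil,\qquad d=\Big\lfloor\frac k{8p+4}\Big\rfloor,\qquad h=\max\Big\{1,\Big\lfloor\frac{\log_2\rho}2\Big\rfloor-4\Big\}.$$

We build $L$ *chains* on disjoint sets of arms. Chain $\ell\in[L]$ has scale

$$X=X_\ell=D^{2\cdot4^\ell},\qquad \eta=X/\sqrt T.$$

We omit $\ell$ when discussing a single chain.

A chain has disjoint *links* $0,\dots,d+1$. Link $j$ contains a *risk arm* $a_j$ and, if $j\le d$, a block $A_j$ of $p_j$ pairs of arms with an alphabet size $K_j$. We take $(p_0,K_0)=(\lfloor k/10\rfloor,D)$ and $(p_j,K_j)=(p,K)$ for $1\le j\le d$. Define

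$$R=D^4\sqrt T,\qquad V_s=D^{16}T^{1-2^{-s-1}},\qquad U_j=D^{-8}(3\eta K_j)^{-2}.$$

Then $R\le V_0\le V_1\le\cdots$ and $V_{s+1}=D^4R\sqrt{V_s}$.

**Lemma 1 (Parameter bounds).**

(i) *We have $d\ge1$, each chain has at most $k/2$ arms, and $Ldh=\Omega(\min\{m,k\log\lambda\}\log(1+\rho))$.*

(ii) *$K_j^{p_j}\ge Q^4$ for $0\le j\le d$.*

(iii) *$U_0\ge T/(D^{11}X^2)\ge1$, and $U_j\ge V_{h-1}$ for $1\le j\le d$. In particular $3\eta K_j\le D^{-4}$ for all $j\le d$.*

*Proof.* Since $Q\le m^{k/512}\le T^{k/512}$, we have $1/\rho\le k/512$. Thus $8p+4\le12+k/2\le k$. It follows that $d\ge1$ and $d\ge k/(24p)=\Omega(k\min\{1,\rho\})$. Also $h=\Omega(\log(2+\rho))$ and $Lk=\Omega(\min\{m,k\log\lambda\})$. A chain has at most $k/5+2+k/4\le k/2$ arms. This proves (i).

Part (ii) follows from the definition of $K$ and from $D^{\lfloor k/10\rfloor}\ge m^{k/128}\ge Q^4$.

For (iii), the bound $4^L\le\sqrt\lambda$ gives

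$$36D^{24}X^2\le D^{25+4\sqrt\lambda}\le T^{5/\sqrt\lambda}\le T^{1/5}.$$

This proves the claim about $U_0=T/(9D^{10}X^2)$. For $j\ge1$ we need $9D^{24}X^2K^2\le T^{2^{-h}}$. We have $K^2\le4T^{8/(p\rho)}$ and $p\rho\ge\max\{32,\rho\}$, so it suffices that

$$\frac5{\sqrt\lambda}+\frac8{\max\{32,\rho\}}\le2^{-h}.$$

If $h=1$, the left side is at most $1/5+1/4$. If $h>1$, it is at most $13/\sqrt\rho$, while $2^{-h}\ge16/\sqrt\rho$. ∎

### B.2 The hard instances

**Means.** Each block $A_j$ has an independent uniform *password* $z_j\in[K_j]^{p_j}$. The two arms of its $u$-th pair have means $\frac12+3\eta z_{j,u}$ and $\frac12-3\eta z_{j,u}$. All other arms have mean $\frac12$. By Lemma 1(iii), all means lie in $[0,1]$.

**Special super arms.** At least $m/2$ arms lie outside the chains. For each link $j$, draw an independent uniform *key* $Y_j$, a set of $\lfloor k/4\rfloor$ of these arms. The number of possible keys is at least $(2m/k)^{\lfloor k/4\rfloor}\ge Q^4$. Let $S_j$ be the union of $Y_j$ and links $0,\dots,j$. These sets are distinct and have size at most $k$. Also fix a singleton $S_\circ$ outside the chains.

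**Rewards.** Let $[x]_0^\eta$ denote $x$ clipped to $[0,\eta]$. For $j\le d$, define

$$g_j(\theta)=\Big[\eta-\sum_{i\in A_j}(\mu_i-\theta_i)_+\Big]_0^\eta,\qquad e_j(\theta)=\Big[\sum_{i\in A_j}\big(\theta_i-\tfrac12\big)\Big]_0^\eta,$$

and put $e_{d+1}\equiv\eta$. The function $g_j$ depends on $z_j$, whereas $e_j$ does not. For $0\le j\le d+1$, let

$$f_j(\theta)=1+\min\{g_0(\theta),\dots,g_{j-1}(\theta),e_j(\theta)\}-\max_{s\le j}\big(\tfrac12-\theta_{a_s}\big)_+.$$

This function is monotone, takes values in $[0,2]$, and depends only on coordinates in $S_j$. Its two nonconstant terms are 1-Lipschitz in the $\ell_1$ norm and use disjoint coordinates, so $f_j$ is 1-Lipschitz. At the true means, $g_j=\eta$ and $e_j=0$ for $j\le d$. Hence

$$f_j(\mu)=1\quad(j\le d),\qquad f_{d+1}(\mu)=1+\eta.$$

An instance specifies which sets $S_j$ are *enabled*. An enabled set has $r_\theta(S_j)=f_j(\theta)$. We put $r_\theta(S_\circ)=1$, and give reward 0 to all other sets. The oracle returns the first maximizer in the following list: $S_\circ$, then the enabled sets, ordered by chain and then by increasing $j$. This oracle is exact, so the instance belongs to $\mathfrak B_{m,k}$.

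In the *base instance*, $S_0,\dots,S_d$ are enabled in every chain. Now fix one chain. For $0\le j\le d+1$, let $I_j$ be the instance in which exactly $S_0,\dots,S_j$ are enabled in this chain, and the other chains are as in the base instance. Thus $I_d$ is the base instance, whichever chain is fixed. The reward function and oracle of $I_j$ depend on neither $z_j$ nor $Y_{j+1}$.

Say that $\theta$ *hits* $z_j$ if $\sum_{i\in A_j}|\theta_i-\mu_i|<3\eta$. Distinct passwords give mean vectors at $\ell_1$ distance at least $6\eta$, so a given $\theta$ hits at most one of them.

**Lemma 2 (The oracle hides the next super arm).** *Let $0\le j\le d$. If $\theta$ does not hit $z_j$, the oracles of $I_j$ and $I_{j+1}$ give the same answer at $\theta$.*

*Proof.* If the answers differ, the oracle of $I_{j+1}$ returns $S_{j+1}$. By the tie-breaking rule, $f_{j+1}(\theta)>f_j(\theta)$. The risk term of $f_{j+1}$ is at least that of $f_j$, so this forces $g_j(\theta)>e_j(\theta)$. Hence $g_j(\theta)>0$ and $e_j(\theta)<\eta$. The means in $A_j$ average to $\frac12$, so these inequalities give

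$$\sum_{i\in A_j}(\mu_i-\theta_i)_+<\eta,\qquad \sum_{i\in A_j}(\theta_i-\mu_i)<\eta.$$

Since $|x|=x+2(-x)_+$, the vector $\theta$ hits $z_j$. ∎

### B.3 A good event

Give each arm a tape of independent outcomes, whose $n$-th entry is revealed by its $n$-th pull. Run the policy on all the instances above with the same tapes and the same internal randomness. For the fixed chain, *run $j$* is the run on $I_j$. No feedback arrives during a batch, so we may assume that each query is made at the start of a batch.

For $0\le j\le d$, let $\sigma_j$ be the first batch of run $j$ at whose start an optimization query hits $z_j$. Set $\sigma_j=\infty$ if there is none. Let $M_j(b)$ be the number of rounds before batch $b$ of run $j$ in which the played set meets link $j$. If the run has fewer than $b$ batches, all its rounds are counted.

We use the following coupling fact. Suppose at most $D$ arms have means within $\xi$ of $\frac12$, and $n\xi^2\le D^{-8}$. Then their tapes can be coupled with fair tapes so that the first $\lfloor n\rfloor$ entries all agree, except with probability at most $D^{-3}$. Indeed, $\mathrm{kl}(\frac12+x,\frac12)\le4x^2$, so the total divergence is at most $4D^{-7}$. Pinsker's inequality bounds the total variation distance by $\sqrt{2D^{-7}}\le D^{-3}$.

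**Lemma 3.** *With probability at least $1/2$ over the passwords, keys, tapes and internal randomness, the following hold in every chain.*

(a) *Each of the runs $0,\dots,d+1$ has regret at most $R$.*

(b) *For $0\le j\le d$, run $j$ makes no value query on $S_{j+1}$.*

(c) *For $0\le j\le d$, if $\sigma_j<\infty$ then $M_j(\sigma_j)>U_j$.*

(d) *For $1\le j\le d$, $0\le s<h$ and every $b$, if $M_j(b)\le V_s$ then $M_j(b+1)\le V_{s+1}$.*

*Proof.* (a) Regret is nonnegative because $\alpha=1$. By Markov's inequality, on any instance in $\mathfrak B_{m,k}$ it exceeds $R$ with probability at most $D^{-3}$.

(b) Run $j$ is independent of $Y_{j+1}$. It therefore queries $S_{j+1}$ with probability at most $Q/Q^4\le D^{-3}$.

(c) Modify $I_j$ by giving every arm of $A_j$ mean $\frac12$, keeping the reward function and oracle. The run on this instance is independent of $z_j$. By Lemma 1(ii), it hits $z_j$ with probability at most $Q/Q^4\le D^{-3}$.

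Conditionally on the passwords and keys, couple the first $\lfloor U_j\rfloor$ entries of the tapes of $A_j$, using $\xi=3\eta K_j$. Keep all other tapes the same. Suppose the coupling succeeds, $\sigma_j<\infty$ and $M_j(\sigma_j)\le U_j$. Then the two runs see the same data before batch $\sigma_j$, so the modified run also hits $z_j$. Thus (c) fails for a given $j$ with probability at most $2D^{-3}$.

(d) Fix $j$ and $s$, and put $\xi=D^{-4}V_s^{-1/2}$. Modify $I_j$ by lowering the mean of $a_j$ to $\frac12-\xi$, again keeping the reward function and oracle. The optimal value is still 1. Among the sets that meet link $j$, the set $S_j$ has reward $1-\xi$ and all others have reward 0. So, except with probability $D^{-3}$, the modified run plays such sets at most $R/\xi=V_{s+1}$ times.

Couple the first $\lfloor V_s\rfloor$ entries of the tape of $a_j$. If the coupling succeeds and $M_j(b)\le V_s$, the two runs see the same data before batch $b$. They therefore make the same plays through the end of batch $b$. This holds for all $b$ at once, so (d) fails for a given $(j,s)$ with probability at most $2D^{-3}$.

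The total failure probability is at most

$$L\big[(d+2)+(d+1)+2(d+1)+2dh\big]D^{-3}\le11\,Ldh\,D^{-3}\le11/D<1/2,$$

because $Ld\le m\le D$ and $h\le\log_2T\le D$. ∎

### B.4 Disjoint time windows and proofs of the main results

*Proof of Theorem 3.* Work on the event of Lemma 3, and fix a chain. By Lemma 2 and (b), runs $j$ and $j+1$ coincide in all batches before $\sigma_j$.

**Each link takes $h$ batches.** We show that

$$\sigma_j\ge\sigma_{j-1}+h,\qquad 1\le j\le d. \tag{8}$$

In $I_{j-1}$, every set that meets link $j$ has regret 1. By (a), run $j-1$ plays such sets at most $R$ times.

If $\sigma_{j-1}=\infty$, then runs $j-1$ and $j$ are identical. In that case $M_j\le R\le U_j$ throughout, and (c) gives $\sigma_j=\infty$.

Otherwise $M_j(\sigma_{j-1})\le R\le V_0$. Applying (d) $h-1$ times, and then Lemma 1(iii), gives

$$M_j(\sigma_{j-1}+h-1)\le V_{h-1}\le U_j.$$

Since $M_j$ is nondecreasing, (c) implies (8). It follows that the base run, which is run $d$, coincides with run 0 before batch $\sigma_0$.

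**The chain must be finished early.** Runs $d$ and $d+1$ coincide before batch $\sigma_d$. A common round in which $S_{d+1}$ is played has regret 1 in run $d$. Any other common round has regret at least $\eta$ in run $d+1$. By (a), the number of rounds before batch $\sigma_d$ is at most

$$R+R/\eta\le D^5T/X<T.$$

Hence $\sigma_d$ is finite, and by (8) so are all the $\sigma_j$.

**The chain cannot be started early.** By (c) and Lemma 1(iii), more than $T/(D^{11}X^2)$ rounds precede batch $\sigma_0$.

**Adding over the chains.** For chain $\ell$, the batches $\sigma_0,\sigma_0+1,\dots,\sigma_d$ of the base run therefore all start after a number of rounds that lies in

$$W_\ell=\Big(\frac T{D^{11}X_\ell^2},\ \frac{D^5T}{X_\ell}\Big].$$

By (8), there are at least $dh$ such batches. Since $X_{\ell+1}=X_\ell^4\ge D^{16}X_\ell^2$, the windows $W_1,\dots,W_L$ are disjoint. The base run is the same for all chains, so it has at least $Ldh$ batches.

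This happens with probability at least $1/2$. For some fixed passwords and keys, the expected number of batches on the base instance is thus at least $Ldh/2$. Lemma 1(i) completes the proof. ∎

*Proof of Corollary 2.* For the lower bound, apply Theorem 3 with $D=\lceil(m\log_2T)^2\rceil$. For large $T$ we have $\log T/\log D\ge(\log T)^{\zeta/2}$. The hypotheses of Theorem 3 then hold, and $\log(\log T/\log D)=\Omega(J)$.

For the upper bound, use `LA-BC` with $\delta=1/T$. For large $T$, its expected regret is at most $(m\log_2T)^2\sqrt T$, and $\log_2T\ge2J^2\log_2(2m)$. We choose $q$ in one of two ways.

- If $\frac12\log_2Q\ge2J^2\log_2(2m)$, take $q=\frac12\log_2Q$. Theorem 2 gives $\Psi=O(\phi)$.
- Otherwise take $q=1$. Here $\log T/\log Q\ge(\log T)^{\zeta/2}$ for large $T$, so $\Psi=J=O(\phi)$.

In both cases the number of queries is $O(\sqrt Q\,m^3J^6)$, which is at most $Q$ for large $T$.

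It remains to absorb the additive $O(J^2)$ batches. The upper limit on $Q$ gives $\log Q\le\min\{m,k\log(2m)\}$. Therefore

$$k\phi\ge\log\Big(1+\frac{k\log T}{\log Q}\Big)\ge\log\Big(1+\frac{\log T}{\log(2m)}\Big)=\Omega(J).$$

The function $x\mapsto x\log(1+x^{-1}\log T)$ is increasing, and $\log Q\ge\log\log T$. Hence $m\phi\ge\phi\log Q=\Omega(J^2)$. Together, these bounds give $J^2=O(\min\{m,kJ\}\phi)$. ∎

## C An efficient algorithm for bonus oracles

Use the counts $n_i$, the lower bounds $\underline\mu$ and the numbers $N_\ell$ of Section 5.1. Put $H=1+\log T$ and

$$B_\ell=\lceil mN_\ell/k\rceil,\qquad \Delta_\ell=3k\sqrt{\frac{\iota H}{\alpha N_\ell}},\qquad \gamma_\ell=\frac{\alpha\Delta_{\ell-1}B_\ell}{mH}.$$

Batch $\ell\le J$ has $B_\ell$ rounds. Batch $J+1$ contains the remaining rounds and uses $\gamma_{J+1}=0$. Each round of batch $\ell$ is planned as follows.

1. Set $b_i=\gamma_\ell/(1+n_i)$, and let $S$ be the bonus oracle's answer at $(\underline\mu,b)$.
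2. Set $\widehat S=S$ if this is the first round or if $r_{\underline\mu}(S)>r_{\underline\mu}(\widehat S)$.
3. Schedule whichever of $S$ and $\widehat S$ has the larger value of $r_{\underline\mu}+b$.

*Proof of Theorem 4.* Work on $\mathcal E$. The value $\Gamma=r_{\underline\mu}(\widehat S)$ never decreases. The scheduled set $S_t$ satisfies $r_{\underline\mu}(S_t)\le\Gamma$ and

$$r_{\underline\mu}(S_t)+b(S_t)\ge\max\big\{\Gamma,\ \alpha r_{\underline\mu}(S^\star)+\alpha b(S^\star)\big\}. \tag{9}$$

Summing the harmonic series for each arm shows that, in batch $\ell\le J$,

$$\sum_tb(S_t)\le\gamma_\ell mH=\alpha\Delta_{\ell-1}B_\ell. \tag{10}$$

We show by induction that, after batch $\ell\le J$,

$$\Gamma\ge v\qquad\text{or}\qquad r_{\underline\mu}(S^\star)\ge\mathrm{OPT}-\Delta_\ell. \tag{11}$$

For $\ell=0$, the second alternative holds because $\Delta_0\ge k$. Suppose $\Gamma<v$ after batch $\ell$. Then the second alternative held before that batch, and every set played in it had $r_{\underline\mu}(S_t)<v$. The bonuses decrease during the batch. Averaging (9) over the batch and using (10), we obtain, with the final counts $n_i$,

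$$v+\alpha\Delta_{\ell-1}\ge v-\alpha\Delta_{\ell-1}+\alpha\gamma_\ell\sum_{i\in S^\star}\frac1{1+n_i}.$$

The sum is therefore at most $2\Delta_{\ell-1}/\gamma_\ell\le2kH/(\alpha N_\ell)$. After the feedback arrives, (1) and the Cauchy–Schwarz inequality give

$$\mathrm{OPT}-r_{\underline\mu}(S^\star)\le\sum_{i\in S^\star}\sqrt{\frac{4\iota}{1+n_i}}\le\sqrt{\frac{8\iota k^2H}{\alpha N_\ell}}\le\Delta_\ell.$$

This proves (11).

Under either alternative, the right side of (9) is at least $v-\alpha\Delta_{\ell-1}$ during batch $\ell$. Since $B_\ell\le2mN_\ell/k$, (10) bounds the regret of batch $\ell\le J$ by

$$2\alpha\Delta_{\ell-1}B_\ell\le12m\sqrt{\iota HN_\star}=12\sqrt{mkT\iota H}.$$

The last batch has regret at most $\alpha\Delta_JT\le5\sqrt{mkT\iota H}$. The total is at most $(12J+5)\sqrt{mkT\iota H}$. ∎
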